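# Local Replica SGD: Parallel Speedup in Polylogarithmically Many Rounds with One Gradient per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Local MixVR obtains a parallel speedup with a number of communication rounds that does not grow with the sample size. It does so by differentiating every sample at two points. With one gradient per sample, which is the oracle model of Local SGD, the known dimension-free guarantees for smooth convex losses need about $n^{1/4}$ rounds to improve substantially on a single worker that processes $n$ samples. Woodworth, Bullins, Shamir and Srebro proved this unavoidable for unstructured oracles and asked whether smooth convex sample losses allow more.

We introduce Local Replica SGD, which evaluates one gradient per sample. It improves the single-worker error by a factor $g$ using $\mathrm{poly}(g,\log n)$ workers and $\mathrm{poly}(g,\log n)$ rounds. The guarantee holds in every dimension if the gradient noise at the optimum is Gaussian, with arbitrary and unknown covariance. It holds for any noise with a bounded fourth moment once $n$ is polynomially large in the dimension. The speedup is polynomial, rather than linear, in the number of workers.

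## 1 Introduction

Additional workers are useful only if they can be coordinated cheaply. Consider $M$ workers that communicate $R$ times and draw $K$ samples each per round, so that each worker sees $n=KR$ samples. With all problem constants set to one, a single worker reaches excess loss $1/\sqrt n$ without communicating. We say that a method has *gain* $g$ if it reaches $1/(g\sqrt n)$, and we ask how many rounds a given gain requires.

Minibatch Accelerated SGD (ASGD) [2, 3] has error of order $1/R^2+1/\sqrt{Mn}$. It therefore needs $g^{1/2}n^{1/4}$ rounds. Woodworth et al. [4] showed that if the oracle is only known to be unbiased with bounded variance, then in high dimension every algorithm has error

$$\Omega\Big(\min\Big\{\frac1{R^2\log^2M},\ \frac1{\sqrt n}\Big\}\Big).\tag{1}$$

Thus even a large constant gain requires a number of rounds that is polynomial in $n$.

In learning problems, the stochastic gradient is the gradient of a smooth convex sample loss. The oracle behind (1) does not have this form, and [4] identifies two possible ways around the bound. The first is to exploit this structure while still querying each sample once. The second is to query the same sample at several points.

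Local MixVR [1] takes the second route. It uses differences $\nabla f(x;z)-\nabla f(x';z)$, in which most of the noise cancels, and obtains a round complexity independent of $n$. A single-query method cannot form these differences. We show that the polynomial dependence on $n$ can be removed without them.

**Table 1.** Resources for gain $g$, where $g$ exceeds an absolute constant and $n$ is large. $\tilde O$ hides powers of $\log n$.

| Method | Gradients per sample | Workers | Rounds |
|---|---|---|---|
| Minibatch SGD [2] | 1 | $g^2$ | $g\,n^{1/2}$ |
| Minibatch ASGD [3] | 1 | $g^2$ | $g^{1/2}n^{1/4}$ |
| Lower bound for unstructured oracles [4] | 1 | $M$ | $g^{1/2}n^{1/4}/\log M$ |
| Local MixVR [1] | 2 | $g^2$ | $g^2$ |
| **Local Replica SGD** (Theorem 2.2, Corollary 2.3) | **1** | $\tilde O(g^{44})$ | $\tilde O(g^{24})$ |

**Our Contributions:**

- **Polylogarithmic communication with single queries.** For a fixed gain, we reduce the number of rounds from $n^{1/4}$ to $\mathrm{polylog}(n)$. The numbers of workers and rounds do not depend on the dimension. We assume neither higher-order smoothness nor isotropic noise.
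- **The first route of [4] works.** With Gaussian noise of any covariance, our bound is polynomially smaller than (1). A central limit argument extends it to all noise with a bounded fourth moment, at the cost of a lower-order term proportional to $d/n$.

The exponents are large, so this is a result about complexity rather than a practical method. We do not obtain the linear speedup $M\approx g^2$.

**Related Work.** Distributed variance reduction with repeated access to samples goes back to [5, 6]. With single queries, improvements on (1) are known for quadratics [7] and for objectives with Lipschitz Hessians [8]. Parallel methods such as [9] have depth polynomial in the dimension. Novoselov et al. [10] study both routes of [4] under interpolation and leave a gap for fresh sample gradients. Our results concern noise that does not vanish at the optimum, and they do not close that gap.

Our method borrows several ideas:

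- slowly moving query points [1, 11], driven by a server sequence as in accelerated methods [3];
- elastic coupling of workers [12];
- randomized smoothing [13], and the near shift-invariance of exponential perturbations [14];
- multiscale representations of moving comparators [15], and optimistic steps [16];
- comparison of two SGD runs on the same samples [17].

**Settings.** We minimize $f(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ over $\mathbb R^d$. A query at $x$ returns $\nabla f(x;z)$ for a fresh sample $z$, which can never be queried again. Each worker makes at most $K$ adaptive queries per round. As in [4], messages between rounds are unrestricted. We write $\nabla f(x;\mathcal B)$ for the average over a minibatch $\mathcal B$.

**Assumptions.** The first three assumptions are those of [1].

*Convexity.* Every $f(\cdot;z)$ is convex, and $f$ has a minimizer $x^\star$ with $\|x^\star\|\le D$.

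*Smoothness.* Every $\nabla f(\cdot;z)$ is $L$-Lipschitz.

*Bounded variance.* $\mathbb E\|\nabla f(x;z)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

*$\varrho$-Gaussian noise at the optimum.* The sample $z$ can be coupled with a centered Gaussian vector $\xi$, of any covariance, so that

$$\mathbb E\|\nabla f(x^\star;z)-\xi\|^2\le\varrho^2\sigma^2.\tag{2}$$

Corollary 2.3 replaces (2) by a moment condition. The algorithm knows $L,\sigma,D$ but not the covariance.

**Notation.** A *path* is a sequence $X=(X_1,\dots,X_T)$ in $\mathbb R^d$. Points are identified with constant paths, and $\nabla f$ acts on paths entrywise. We write

$$\operatorname{av}X=\frac1T\sum_kX_k,\qquad \langle G,X\rangle=\frac1T\sum_k\langle G_k,X_k\rangle,\qquad\|X\|^2=\langle X,X\rangle.$$

The excess loss of a path is $F(X)=\frac1T\sum_kf(X_k)-f(x^\star)\ge0$. The notation $O(\cdot)$ hides only absolute constants.

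## 2 Local Replica SGD

Server momentum makes large local steps valuable, but it also accumulates the loss caused by their noise. We cannot cancel this noise. Instead, we arrange that it has the same law in every round, and we smooth the objective with that law. The method has three components.

**I. Multiscale Local Steps.** Let $T$ be a power of two, $H=1+\log_2T$ and $\nu=H/T$. Let $\rho_{kl}$ be the number of dyadic subintervals of $\{1,\dots,T\}$ that contain both $k$ and $l$. Define

$$(\mathsf AG)_k=\frac1T\sum_{l<k}\rho_{kl}G_l,\qquad(\mathsf CG)_k=\frac1T\sum_l\rho_{kl}G_l.$$

Local iterates take the form $P=y-\eta\mathsf AG$, where $G_k$ is a gradient evaluated at $P_k$. This is SGD with extra weight on recent gradients. The operator $\mathsf C$ is positive definite and defines two mutually dual Hilbert norms,

$$\|G\|_-^2=\langle G,\mathsf CG\rangle,\qquad\|X\|_+^2=\langle X,\mathsf C^{-1}X\rangle.$$

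Such an iteration competes with every path of small $\|\cdot\|_+$ norm. Each worker runs one copy, $Z$, with a small stepsize in order to absorb small errors.

**II. Replica Filter.** The large step is not applied directly to the query point. The worker runs $m$ replicas of SGD on $f$ near a fixed anchor $y$. It adds its gradient, amplified by $\kappa$, to the gradient of every replica, and moves the query point by a small multiple of the replicas' average.

Each replica stays in a region of low loss, and hence so does the average. The replicas' own noise also makes the average respond almost linearly to the noise that they share. An *idle run* (Algorithm 1) samples this response by feeding the replicas noise with no signal.

**III. Frozen Perturbation and Elastic Coupling.** Each worker draws once a perturbation $w$, which contains a geometrically distributed number of idle-run fluctuations. The noise of one round adds one more fluctuation, and this barely changes the law of $w$.

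A weak force pulls the worker's unperturbed path toward the average path $Y$ of other workers. This keeps the worker from cancelling its perturbation. Workers that report to the server then retire, so the server's state is independent of the remaining perturbations, given the anchors.

**Parameters.** Fix integers $g\ge1$ and $\ell\ge C_0\log_2n$, where $C_0$ is a sufficiently large absolute constant. Set

$$\kappa=g^2\ell^2,\quad m=\kappa^4,\quad R_0=\kappa^{12},\quad B=8\kappa^{10},\quad J=\ell\kappa^8,\quad p=\tfrac12\kappa^{-8},$$

$$\theta=\kappa^{-10},\quad\alpha=g\kappa^{-7},\quad a=\frac1{g\ell},\quad\beta=\frac{(1-a)\theta}\alpha,\quad\omega=\frac1{18\kappa^2},\quad\tau=\frac{\alpha(1-\beta)}\omega.$$

Let $T$ be the largest power of two with $15mTR_0\le n$. Increasing $\sigma$ preserves all assumptions, so we replace $\sigma$ by $\max\{\sigma,\ \kappa^5LD\sqrt{\nu/(mR_0)}\}$. The stepsizes and the coupling strength are

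$$\varepsilon_0=\sigma D\sqrt{\frac\nu{mR_0}},\quad\eta=\frac{\varepsilon_0}{\nu\sigma^2},\quad\eta_1=\alpha\kappa\eta,\quad\eta_2=\frac{\eta_1}{g^2},\quad\mu=\frac1{\kappa^2\eta_2}.$$

The target error is $\varepsilon=\varepsilon_0/g$. In the algorithms, all samples are fresh and a bar denotes an average over replicas.

---

**Algorithm 1: Idle run from $y$, with reference point $y_\circ$**

1. For $k=1,\dots,T$:
   - $I_k=\big(\nabla f(y_\circ;z_k')-\nabla f(y_\circ;z_k'')\big)/\sqrt{2m}$.
   - For $i\le m$: $\ P^i_k=y-\eta(\mathsf AG^i)_k$ and $G_k^i=\nabla f(P_k^i;z_k^i)+\kappa I_k$.
2. Return $\bar P$ and $\bar G$.

---

**Algorithm 2: One round of a worker with state $(Q,w)$ and broadcast $(Y,v)$**

1. Perform an idle run from $y$, with output $(\bar P',\bar G')$.
2. Set $c=(1-\theta)\mu\,\mathsf C^{-1}(Q-w-Y)$.
3. For $k=1,\dots,T$:
   - For $i\le m$: $\ P_k^i=(1-\beta)y+\beta v-\eta(\mathsf AG^i+\nu\kappa c)_k$.
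   - $Z_k=-\eta_2(\mathsf AI+\nu c)_k$.
   - $Q_k^+=(1-\theta)Q_k+\theta w_k+\alpha\big(\bar P_k-(1-\beta)\bar P_k'\big)+Z_k$.
   - $I_k=\nabla f(Q_k^+;\mathcal B_k)+c_k$, where $|\mathcal B_k|=m$.
   - For $i\le m$: $\ G_k^i=\nabla f(P_k^i;z_k^i)+\kappa I_k$.
4. Return $Q^+$ and $\hat h=\kappa^{-1}\operatorname{av}\big(\bar G-(1-\beta)\bar G'\big)$.

---

**Algorithm 3: Local Replica SGD, with $M=2BR_0+1$ workers**

1. Worker 1 computes $y_\circ$ by averaged SGD from $0$, using $mTR_0$ samples.
2. Worker 1 sets $y^0=0$. For $0\le r<mR_0$, it performs an idle run from $y^r$ with only the first replica and sets $y^{r+1}=y^r-\eta\operatorname{av}G^1$. It picks $y$ uniformly from $y^0,\dots,y^{mR_0-1}$ and broadcasts the *anchors* $(y,y_\circ)$.
3. Each worker independently draws $j\in\{0,\dots,J\}$ with $\Pr(j\ge i)=(1-p)^i$ for $0\le i\le J$. From independent idle runs it forms
$$w=\frac aJ\sum_{i=1}^J\bar P^{(i)}+\tau\sum_{i=1}^j\big(\bar P^{(J+2i)}-\bar P^{(J+2i-1)}\big).$$
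 It sets $Q_0=y_\circ$. The server sets $v_0=0$.
4. For $t=0,\dots,R_0-1$:
   - $B$ workers send their paths $Q_t-w$ and retire. The server broadcasts their average $Y_t$, together with $v_t$.
   - Each remaining worker runs Algorithm 2 to obtain its next path $Q_{t+1}$.
   - $B$ further workers send $\hat h$ and retire. With $\tilde h_t$ their average, the server sets $v_{t+1}=v_t-\frac{\eta_1}{4\alpha\beta}\tilde h_t$.
5. Worker 1 outputs $x_{\rm out}=\frac1{R_0}\sum_{t=1}^{R_0}\operatorname{av}Q_t$.

The order of retirement is fixed in advance, and worker 1 never retires.

---

Our first result describes the noise that leaves the filter. Let $s^2=\nu\sigma^2/m$ and $V=\eta^2H^2s^2$.

**Lemma 2.1 (Filtered Noise).** *Suppose that the assumptions hold with $\varrho\le\kappa^{-2}$. The output of an idle run from $y$ satisfies $\mathbb EF(\bar P)\le3\varepsilon_0$. Conditionally on the anchors, it can be written as*
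$$\bar P=\mathbf m+\mathcal N+\mathcal R,$$
*where $\mathbf m$ is its mean, $\mathcal N$ is a centered Gaussian path and $\mathcal R$ is centered. Averaging also over the anchors,*
$$\mathbb E\|\mathcal N\|_+^2=O(\kappa^2V),\qquad\mathbb E\|\mathcal R\|_+^2=O(V).$$

*Remark.* For a general convex loss, the sum of $J$ independent fluctuations can cost $J$ times as much as one. Gaussian fluctuations instead add up to a single fluctuation scaled by $\sqrt J$. This saving makes the perturbation $w$ affordable, and it is the source of the gain.

**Theorem 2.2.** *Suppose that the assumptions hold with $\varrho\le\kappa^{-2}$, and let $n\ge15\kappa^{16}$. Algorithm 3 uses*
$$M=16\kappa^{22}+1\ \text{ workers},\qquad R=3\kappa^{12}\ \text{ rounds},$$
*at most $n/R$ samples per worker per round, and one gradient per sample. In terms of the original $\sigma$,*
$$\mathbb Ef(x_{\rm out})-f(x^\star)=O\Big(\frac{\sigma D\sqrt{\log n}}{g\sqrt n}+\frac{\kappa^5LD^2\log n}{g\,n}\Big).$$
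*For $\ell=\lceil C_0\log_2n\rceil$, we have $M=\tilde O(g^{44})$ and $R=\tilde O(g^{24})$.*

**Corollary 2.3.** *Replace (2) by $\mathbb E\|\nabla f(x^\star;z)\|^4\le\sigma^4$. Let $\ell=\lceil C_0\log_2n\rceil$ and $n\ge15d\ell^2\kappa^{24}$. With the same $M$ and $R$, at most $n$ samples per worker, and one gradient per sample, one can achieve*
$$\mathbb Ef(x_{\rm out})-f(x^\star)=\tilde O\Big(\frac{\sigma D}{g\sqrt n}+\frac{g^{25}d\,LD^2}n\Big).$$

*Remark.* Let $L=\sigma=D=1$. The first term in Theorem 2.2 then dominates, and the error is $\tilde O(n^{-1/2}R^{-1/24})$. In comparison, the unstructured lower bound (1) is $\Omega(n^{-1/2})$ whenever $R\le n^{1/4}/\log M$. In Corollary 2.3, the first term dominates once $n\ge d^2\,\mathrm{poly}(g,\log n)$.

## 3 Conclusions and Future Work

Under the noise conditions above, a second gradient per sample is not needed to remove the polynomial dependence of communication rounds on the sample size. The gradient differences that variance reduction computes still appear in our proof, but only in the comparison with a run that is never executed.

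Three questions remain. First, can single queries give a linear speedup in $\mathrm{poly}(M,\log n)$ rounds in this generality? Second, can the dimension-dependent term in Corollary 2.3 be removed, or its fourth-moment condition dropped? Third, our messages are entire paths, so we reduce rounds rather than bits. It would be useful to know whether a few vectors per round suffice.

## A Consequences of Smoothness

Every convex $L$-smooth function $\phi$ on a Hilbert space satisfies

$$\|\nabla\phi(x)-\nabla\phi(x')\|^2\le2L\big(\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle\big).\tag{3}$$

Apply this to $f(\cdot;z)$ and take expectations. Choosing $x'=x^\star$ gives (4), and symmetrizing in $x,x'$ gives (5):

$$\mathbb E\|\nabla f(x;z)-\nabla f(x^\star;z)\|^2\le2LF(x),\tag{4}$$

$$\mathbb E\|\nabla f(x;z)-\nabla f(x';z)\|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle.\tag{5}$$

Both also hold for minibatch averages and for $f$ itself.

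## B Auxiliary Inequalities

Substituting the parameter values gives

$$\eta\nu\sigma^2=\frac{D^2}{\eta mR_0}=\varepsilon_0,\qquad\eta_2s^2=\theta\varepsilon,\qquad\mu V=g^2H^2\varepsilon,\qquad\frac{\theta D^2}{\eta_1}=R_0\varepsilon,\tag{6}$$

$$\eta\nu L=\frac{L\varepsilon_0}{\sigma^2}\le\kappa^{-5},\qquad\eta_1\nu L\le\frac\theta{g\ell^2},\qquad\mu\eta_1=\frac1{g^2\ell^4}.\tag{7}$$

We also have $H\le\ell/C_0$. The standard bound for averaged SGD gives

$$\mathbb EF(y_\circ)=O\Big(\frac{LD^2}{mTR_0}+\frac{\sigma D}{\sqrt{mTR_0}}\Big)=O(\varepsilon_0).$$

**Lemma B.1.** *For all paths $G$ and $b$, we have $\|\operatorname{av}G\|\le\|G\|_-$ and*

$$\langle G,\mathsf AG+\nu b\rangle=\tfrac12\big(\|G\|_-^2+\nu\|b\|^2\big)-\tfrac\nu2\|G-b\|^2,\tag{8}$$

$$\|\mathsf AG+\nu b\|_+^2\le2H^2\big(\|G\|_-^2+\nu\|b\|^2\big).\tag{9}$$

*If $e$ is a martingale difference sequence, then $\mathbb E\|e\|_-^2=\nu\mathbb E\|e\|^2$.*

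*Proof.* For a dyadic interval $\Lambda$, put $G_\Lambda=\frac1T\sum_{k\in\Lambda}G_k$. Then $\|G\|_-^2=\sum_\Lambda\|G_\Lambda\|^2$. The term of the full interval gives the first claim.

Since $\rho_{kk}=H$, we have $\|G\|_-^2=2\langle G,\mathsf AG\rangle+\nu\|G\|^2$. Completing the square gives (8). The same identity gives the martingale claim, because $\mathbb E\langle e,\mathsf Ae\rangle=0$.

For $l<k$, there is a unique dyadic $\Lambda$ whose left half $\Lambda^-$ contains $l$ and whose right half $\Lambda^+$ contains $k$. The count $\rho_{kl}=:\rho_\Lambda\le H$ depends only on $\Lambda$. For every path $G'$,

$$\langle G',\mathsf AG\rangle=\sum_\Lambda\rho_\Lambda\langle G'_{\Lambda^+},G_{\Lambda^-}\rangle\le H\|G'\|_-\|G\|_-.$$

Hence $\|\mathsf AG\|_+\le H\|G\|_-$. The singleton intervals give $\|G'\|_-^2\ge\|G'\|^2/T$, so by duality $\|\nu b\|_+^2\le\nu H\|b\|^2$. These two bounds imply (9). ∎

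**Lemma B.2 (Stability).** *Let $P=y-\eta\mathsf AG$ and $P'=y-\eta\mathsf AG'$, where $G=\nabla f(P)+e$ and $G'=\nabla f(P')+e'$. Suppose that $e$ and $e'$ are martingale difference sequences for a common filtration. Then*

$$\mathbb E\|G-G'\|_-^2\le\nu\,\mathbb E\|e-e'\|^2,\qquad\mathbb E\|P-P'\|_+^2\le2\eta^2H^2\nu\,\mathbb E\|e-e'\|^2.$$

*Proof.* Put $q=\mathbb E\|\nabla f(P)-\nabla f(P')\|^2$. The iterates are predictable, so (5) and (8) give

$$\frac qL\le\mathbb E\langle G-G',P-P'\rangle=-\frac\eta2\mathbb E\|G-G'\|_-^2+\frac{\eta\nu}2\big(q+\mathbb E\|e-e'\|^2\big).$$

The first claim follows from $\eta\nu L\le1$. The second then follows from (9). ∎

## C Error Bound

**Lemma C.1 (Anchor).** *Each replica $P$ of a fresh idle run from $y$ satisfies $\mathbb E\langle\nabla f(P),P-x^\star\rangle\le3\varepsilon_0$.*

*Proof.* Let $e_r$ be this expectation for a run from $y^r$. The noise in $G_k$ has variance at most $\sigma^2+\kappa^2\sigma^2/m\le2\sigma^2$. By (5), $\mathbb E\|G\|^2\le Le_r+2\sigma^2$. Lemma B.1 gives

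$$\begin{aligned}e_r&\le\mathbb E\Big[\langle\operatorname{av}G,y^r-x^\star\rangle-\frac\eta2\|\operatorname{av}G\|^2+\frac{\eta\nu}2\|G\|^2\Big]\\&\le\frac{\mathbb E\|y^r-x^\star\|^2-\mathbb E\|y^{r+1}-x^\star\|^2}{2\eta}+\frac{e_r}2+\varepsilon_0.\end{aligned}$$

Average over $r<mR_0$ and use (6). ∎

**Proof of Lemma 2.1.** The loss bound follows from Lemma C.1 and convexity.

*Step 1: Gaussian replicas.* Couple every sample of the run with a Gaussian vector as in (2). The covariance $\Sigma$ of this vector has trace at most $4\sigma^2$. Let $\xi^i_k$ correspond to $z^i_k$, and put $\xi_k=(\xi_k'-\xi_k'')/\sqrt{2m}$. Define

$$\hat P^i=y-\eta\mathsf A\big(\nabla f(\hat P^i)+\xi^i+\kappa\xi\big).$$

By (2) and (4), the noises driving $P^i$ and $\hat P^i$ differ in mean square by

$$O\big(L\,\mathbb EF(P^i)+L\,\mathbb EF(y_\circ)+\varrho^2\sigma^2\big).$$

This is $O(\sigma^2/m)$ by Lemma C.1 and (7). Lemma B.2 gives $\mathbb E\|P^i-\hat P^i\|_+^2=O(V)$. Applied to two independent Gaussian runs, it also shows that the variance of $\hat P^i$ in $\|\cdot\|_+$, given the anchors, is $O(mV)$.

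*Step 2: linearization.* Condition on the anchors. Since $\kappa\xi_k$ has covariance $\kappa^{-2}\Sigma$, we can write

$$\xi^i+\kappa\xi=\sqrt{1+\kappa^{-2}}\ \Sigma^{1/2}\big(r\chi+\sqrt{1-r^2}\,\chi^i\big),\qquad r^2=\frac1{1+\kappa^2},$$

where $\chi,\chi^1,\dots,\chi^m$ are independent standard Gaussian arrays. Each $\hat P^i$ is the same square-integrable function of its array $r\chi+\sqrt{1-r^2}\chi^i$.

Expand this function in Hermite polynomials. Conditioning on $\chi$ multiplies the component of degree $q$ by $r^q$. The degree-one part of $\mathbb E[\hat P^i\mid\chi]$ is therefore a centered Gaussian path $\mathcal N$ with second moment $O(r^2mV)=O(\kappa^2V)$. The parts of degree at least two have total second moment $O(r^4mV)=O(V)$.

Given $\chi$, the paths $\hat P^i$ are independent. Their average thus differs from $\mathbb E[\hat P^i\mid\chi]$ by $O(mV)/m$ in mean square. Together with Step 1, this shows that $\bar P-\mathcal N$ is within $O(V)$, in mean square, of a path determined by the anchors. Centering $\bar P-\mathcal N$ can only reduce this error, and the centered path is $\mathcal R$. ∎

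Define the Moreau envelope on paths,

$$\Phi(X)=\min_\Delta\Big\{F(X+\Delta)+\frac\mu2\|\Delta\|_+^2\Big\},$$

and let $\Delta^*(X)$ be its minimizer. The function $\Phi$ is nonnegative and convex. In the geometry of $\|\cdot\|_+$ it is $\mu$-smooth, with gradient $-\mu\Delta^*(X)$. Put $u=(1-a)x^\star$.

**Lemma C.2 (Cost of the Perturbation).** *We have $\mathbb E\Phi(u+w)=O(\varepsilon)$ and $\mu\,\mathbb E\|w-a\mathbf m\|_+^2=O(\kappa^2\varepsilon)$. The difference $\Xi$ of the outputs $\bar P$ of two independent idle runs satisfies $\mu\alpha^2\mathbb E\|\Xi\|_+^2=O(\theta\varepsilon)$.*

*Proof.* Condition on the anchors and on $j$. Then $w=\sum_iq_i\bar P^{(i)}$ with $\sum_iq_i=a$ and

$$b^2:=\sum_iq_i^2=\frac{a^2}J+2j\tau^2\le\frac{a^2}J+\frac{648a^2}\ell\le a^2.$$

Decompose each run by Lemma 2.1. The path $\mathcal N'=b^{-1}\sum_iq_i\mathcal N_i$ has the law of $\mathcal N$. Draw $\mathcal R'$ from the conditional law of $\mathcal R$ given $\mathcal N=\mathcal N'$. Then $P''=\mathbf m+\mathcal N'+\mathcal R'$ has the law of $\bar P$.

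With $\Delta=b\mathcal R'-\sum_iq_i\mathcal R_i$, we have

$$u+w+\Delta=(1-a)x^\star+(a-b)\mathbf m+bP''.$$

The right side is a convex combination. After removing the conditioning, its expected loss is at most $a\,\mathbb EF(\bar P)\le3\varepsilon$. The $\mathcal R_i$ are conditionally independent and centered, so $\mathbb E\|\Delta\|_+^2=O(a^2V)$. By (6), $\mu a^2V\le\varepsilon$, which proves the first claim.

The conditional variance of $\bar P$ has expectation $O(\kappa^2V)$. The other two claims follow from $b\le a$ and from $\mu\alpha^2\kappa^2V=\theta\varepsilon\,g^4H^2/\kappa^2\le\theta\varepsilon$. ∎

## D Convergence Bounds

Let $\mathcal G_t$ be generated by the anchors and by the data of all workers that retired before round $t$. The vector $v_t$ is $\mathcal G_t$-measurable. Apart from the anchors, nothing computed by a surviving worker has been sent. Hence, given $\mathcal G_t$, the surviving states are independent and identically distributed, and the law of $w$ depends only on the anchors.

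We follow worker 1 and define

$$X_t=Q_t-w,\qquad\bar X_t=\mathbb E[X_t\mid\mathcal G_t],\qquad\Psi_t=F(Q_t)+\frac\mu2\|X_t-\bar X_t\|_+^2.$$

**A virtual idle run.** Fix a round $t$. We couple step 3 of Algorithm 2 with an idle run $(P^{0,i},G^{0,i},I^0)$ from $y$ that is never executed. It uses the same replica samples $z_k^i$.

To choose its other samples, note that by (2) each of

$$\nabla f(x^\star;\mathcal B_k)\qquad\text{and}\qquad I_k^\star=\frac{\nabla f(x^\star;z_k')-\nabla f(x^\star;z_k'')}{\sqrt{2m}}$$

can be coupled with an $N(0,\Sigma/m)$ vector, with mean squared error at most $\varrho^2\sigma^2/m$. Glue these two couplings along the Gaussian vector, independently for each $k$. Using (4) to move the evaluation points to $x^\star$, and $\beta,\varrho\le\kappa^{-2}$, we obtain

$$\mathbb E\|I-c-(1-\beta)I^0\|^2=O\Big(L\,\mathbb EF(Q_{t+1})+L\varepsilon_0+\frac{\sigma^2}{\kappa^4m}\Big).\tag{10}$$

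The virtual run has exactly the law of an idle run. Given the anchors, it is independent of the past, of $Y_t$, and of the executed idle run $(\bar P',\bar G')$. Define

$$\Xi=\bar P^0-\bar P',\qquad\tilde G^i=G^i-(1-\beta)G^{0,i},\qquad\tilde G=\frac1m\sum_i\tilde G^i,$$

$$S=-\alpha\eta(\mathsf A\tilde G+\nu\kappa c),\qquad h=\kappa^{-1}\operatorname{av}\tilde G,\qquad\Gamma=\nabla f(Q_{t+1})+c,$$

$$X^\circ=(1-\theta)\bar X_t+\theta u+w,\qquad\Delta_0=(1-\theta)(X_t-\bar X_t).$$

Since $\theta u=\alpha\beta x^\star$ and $\omega\tau=\alpha(1-\beta)$, the update reads

$$Q_{t+1}=X^\circ+\Delta_0+\omega\tau\Xi+\alpha\beta(v_t-x^\star)+S+Z.\tag{11}$$

**Lemma D.1 (Filter).**

$$\begin{aligned}\mathbb E\langle\Gamma,\alpha\beta(v_t-x^\star)+S\rangle\le{}&\alpha\beta\,\mathbb E\langle h,v_t-x^\star\rangle-\frac{\eta_1}4\mathbb E\|h\|^2-\frac{\mathbb E\|S\|_+^2}{8\eta_1H^2}\\&+\frac\theta{16}\mathbb EF(Q_{t+1})+O(\theta\varepsilon).\end{aligned}$$

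*Proof.* Fix a replica and write $P=P^i$ and $P^0=P^{0,i}$. Put

$$W^i=P-(1-\beta)P^0-\beta x^\star=\beta(v_t-x^\star)-\eta(\mathsf A\tilde G^i+\nu\kappa c).$$

By (8),

$$\langle\tilde G^i,W^i\rangle=\beta\langle\tilde G^i,v_t-x^\star\rangle-\frac\eta2\big(\|\tilde G^i\|_-^2+\nu\kappa^2\|c\|^2\big)+\frac{\eta\nu}2\|\tilde G^i-\kappa c\|^2.\tag{12}$$

Define the nonnegative quantities

$$e_1=\mathbb E\langle\nabla f(P)-\nabla f(P^0),P-P^0\rangle,\qquad e_2=\mathbb E\langle\nabla f(P),P-x^\star\rangle,$$

and $e_3=\mathbb E\langle\nabla f(P^0),P^0-x^\star\rangle$. Lemma C.1 gives $e_3\le3\varepsilon_0$.

The path $W^i$ is predictable. The stepwise conditional mean of $\tilde G^i$ is $\nabla f(P)-(1-\beta)\nabla f(P^0)+\kappa\Gamma$. We can write $W^i$ in two ways:

$$W^i=(1-\beta)(P-P^0)+\beta(P-x^\star)=(P-P^0)+\beta(P^0-x^\star).$$

Pairing the first with $\nabla f(P)$ and the second with $\nabla f(P^0)$ gives

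$$\mathbb E\langle\tilde G^i,W^i\rangle=\kappa\,\mathbb E\langle\Gamma,W^i\rangle+(1-\beta)e_1+\beta e_2-\beta(1-\beta)e_3.\tag{13}$$

For the last term of (12), decompose

$$\tilde G^i-\kappa c=(1-\beta)\big(\nabla f(P;z^i)-\nabla f(P^0;z^i)\big)+\beta\nabla f(P;z^i)+\kappa\big(I-c-(1-\beta)I^0\big).$$

By (5), its mean square is at most

$$3(1-\beta)^2Le_1+3\beta^2(Le_2+\sigma^2)+3\kappa^2\,\mathbb E\|I-c-(1-\beta)I^0\|^2.$$

Since $\frac32\eta\nu L\le1$, the terms containing $e_1$ and $e_2$ are absorbed by the corresponding terms of (13).

Combine (12) and (13), average over replicas, and multiply by $\alpha/\kappa$. The left side of the lemma appears, because $\frac\alpha m\sum_iW^i=\alpha\beta(v_t-x^\star)+S$. By Jensen's inequality and Lemma B.1, the negative terms have total size at least

$$\frac{\alpha\eta}{2\kappa}\big(\|\tilde G\|_-^2+\nu\kappa^2\|c\|^2\big)\ge\frac{\eta_1}4\|h\|^2+\frac{\|S\|_+^2}{8\eta_1H^2}.$$

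By (10), the remaining error is

$$O\Big(\frac{\alpha\beta\varepsilon_0}\kappa+\eta_1\nu L\big(\mathbb EF(Q_{t+1})+\varepsilon_0\big)+\frac{\eta_1s^2}{\kappa^4}\Big).$$

By (6) and (7), this is at most $\frac\theta{16}\mathbb EF(Q_{t+1})+O(\theta\varepsilon)$ when $C_0$ is large. ∎

**Lemma D.2 (Corrector).** *For every square-integrable random path $\zeta$, not necessarily adapted,*

$$\mathbb E\langle\Gamma,Z-\zeta\rangle\le\frac2{\eta_2}\mathbb E\|\zeta\|_+^2-\frac{\mathbb E\|Z\|_+^2}{8\eta_2H^2}+\frac\theta{16}\mathbb EF(Q_{t+1})+\theta\varepsilon.$$

*Proof.* The sequence $e=I-\Gamma$ is a martingale difference sequence with $\mathbb E\|e\|_-^2\le s^2$. Also $\mathbb E\|I-c\|^2\le2L\,\mathbb EF(Q_{t+1})+\sigma^2/m$. Since $Z$ is predictable, (8) gives

$$\mathbb E\langle\Gamma,Z\rangle=\mathbb E\langle I,Z\rangle\le-\frac{\eta_2}2\mathbb E\big(\|I\|_-^2+\nu\|c\|^2\big)+\eta_2\nu L\,\mathbb EF(Q_{t+1})+\frac{\eta_2s^2}2.$$

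Young's inequality gives, pathwise,

$$-\langle\Gamma,\zeta\rangle\le\frac{\eta_2}4\big(\|I\|_-^2+\|e\|_-^2\big)+\frac2{\eta_2}\|\zeta\|_+^2.$$

Add the two bounds and apply (9), (6) and (7). ∎

**Lemma D.3 (Absorbing the Noise).** *There is a random path $\zeta$ such that $U=X^\circ+\Delta_0+\omega\tau\Xi+\zeta$ satisfies*

$$\mathbb E\Big[F(U)+\frac\mu2\|\Delta_0+\zeta\|_+^2+\frac3{\eta_2}\|\zeta\|_+^2\Big]\le\Big(1-\frac{7\theta}8\Big)\mathbb E\Psi_t+O(\theta\varepsilon).$$

*Proof.* Put $X'=X^\circ+\tau\Xi$ and $\delta=\mathbb E\Phi(X')-\mathbb E\Phi(X^\circ)$.

*Step 1: one more fluctuation is cheap.* Condition on $\mathcal G_t$, which fixes $X^\circ-w$. Let $\phi_i\ge0$ be the expectation of $\Phi(X^\circ)$ when $w$ contains $i$ differences of idle runs. The path $\Xi$ is one more independent difference, so replacing $X^\circ$ by $X'$ replaces $\phi_j$ by $\phi_{j+1}$.

By smoothness of $\Phi$, we have $\phi_{J+1}\le\phi_J+\frac\mu2\tau^2\mathbb E[\|\Xi\|_+^2\mid\mathcal G_t]$. For every $1\le i\le J$,

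$$\Pr(\min\{j+1,J\}=i)=\frac{\Pr(j=i)}{1-p}.$$

Therefore

$$\delta\le2p\,\mathbb E\Phi(X^\circ)+e^{-pJ}\,\frac\mu2\tau^2\,\mathbb E\|\Xi\|_+^2.$$

We have $4\omega p\le\theta/8$, $\tau\le\alpha/\omega$ and $e^{-pJ}=e^{-\ell/2}\le1/n\le\omega$. Lemma C.2 now gives

$$2\omega\delta\le\frac\theta8\mathbb E\Phi(X^\circ)+O(\theta\varepsilon).\tag{14}$$

*Step 2: the comparator.* Define

$$\Delta_1=\Delta_0+\theta\Delta^*(u+w),\qquad\Delta_2=(1-\omega)\Delta_1+\omega\Delta^*(X'),\qquad\zeta=\Delta_2-\Delta_0.$$

Let $\psi=\mathbb E[F(X^\circ+\Delta_1)+\frac\mu2\|\Delta_1\|_+^2]$ and $\gamma=\psi-\mathbb E\Phi(X^\circ)\ge0$. We have

$$X^\circ+\Delta_1=(1-\theta)Q_t+\theta\big(u+w+\Delta^*(u+w)\big).$$

Convexity and Lemma C.2 give

$$\psi\le(1-\theta)\mathbb E\Psi_t+\theta\,\mathbb E\Phi(u+w)\le(1-\theta)\mathbb E\Psi_t+O(\theta\varepsilon).\tag{15}$$

Likewise $U=(1-\omega)(X^\circ+\Delta_1)+\omega(X'+\Delta^*(X'))$, so

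$$\mathbb E\Big[F(U)+\frac\mu2\|\Delta_2\|_+^2\Big]\le(1-\omega)\psi+\omega\,\mathbb E\Phi(X')=\psi-\omega\gamma+\omega\delta.\tag{16}$$

*Step 3: the size of $\zeta$.* Write

$$\zeta=\theta\Delta^*(u+w)+\omega\big(\Delta^*(X')-\Delta^*(X^\circ)\big)+\omega\big(\Delta^*(X^\circ)-\Delta_1\big).$$

We bound the three paths as follows.

- Since $F\ge0$, we have $\frac\mu2\|\Delta^*(u+w)\|_+^2\le\Phi(u+w)$.
- Inequality (3) for $\Phi$ gives $\frac\mu2\mathbb E\|\Delta^*(X')-\Delta^*(X^\circ)\|_+^2\le\delta$. The linear term vanishes because $\Xi$ is centered given $X^\circ$.
- Strong convexity of the problem defining $\Phi$ gives $\frac\mu2\mathbb E\|\Delta^*(X^\circ)-\Delta_1\|_+^2\le\gamma$.

Since $18/(\mu\eta_2)=1/\omega$ and $\theta\le\omega$,

$$\frac3{\eta_2}\mathbb E\|\zeta\|_+^2\le\theta\,\mathbb E\Phi(u+w)+\omega\delta+\omega\gamma.$$

Adding this to (16) cancels $\omega\gamma$. The left side of the lemma is thus at most $\psi+2\omega\delta+O(\theta\varepsilon)$. By (14) and $\mathbb E\Phi(X^\circ)\le\psi$, this is at most $(1+\theta/8)\psi+O(\theta\varepsilon)$. Apply (15). ∎

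## E Loss Bound

**Proof of Theorem 2.2.**

*Step 1: one round of the worker.* Take $\zeta$ and $U$ from Lemma D.3. By (11) and convexity,

$$F(Q_{t+1})\le F(U)+\langle\nabla f(Q_{t+1}),\ \alpha\beta(v_t-x^\star)+S+Z-\zeta\rangle.\tag{17}$$

By (11), $X_{t+1}$ equals $\Delta_0+\omega\tau\Xi+S+Z$ plus a $\mathcal G_t$-measurable path. Conditional expectation minimizes mean squared error, so

$$\mathbb E\|X_{t+1}-\bar X_{t+1}\|_+^2\le\mathbb E\|\Delta_0+\omega\tau\Xi+S+Z\|_+^2.$$

Let $c^\circ=\mu\mathsf C^{-1}\Delta_0$. We have $\mathbb E\langle c^\circ,\Xi\rangle=0$ and $\frac\mu2\|\Delta_0\|_+^2\le\frac\mu2\|\Delta_0+\zeta\|_+^2-\langle c^\circ,\zeta\rangle$. Expanding the square gives

$$\frac\mu2\mathbb E\|X_{t+1}-\bar X_{t+1}\|_+^2\le\mathbb E\Big[\frac\mu2\|\Delta_0+\zeta\|_+^2+\langle c^\circ,S+Z-\zeta\rangle+\frac\mu2\|\omega\tau\Xi+S+Z\|_+^2\Big].\tag{18}$$

Given $\mathcal G_t$, the path $Y_t$ is an average of $B$ independent copies of $X_t$. Hence $\mathbb E\langle c,v_t-x^\star\rangle=0$ and $\frac1{2\mu}\mathbb E\|c^\circ-c\|_-^2\le\mathbb E\Psi_t/B$. Since $1/B=\theta/8$, Young's inequality yields

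$$\mathbb E\langle c^\circ-c,S+Z-\zeta\rangle\le\frac\theta8\mathbb E\Psi_t+\frac\mu2\mathbb E\|S+Z-\zeta\|_+^2.$$

Adding (17) and (18), we obtain

$$\begin{aligned}\mathbb E\Psi_{t+1}\le{}&\mathbb E\Big[F(U)+\frac\mu2\|\Delta_0+\zeta\|_+^2\Big]+\mathbb E\langle\Gamma,\alpha\beta(v_t-x^\star)+S\rangle+\mathbb E\langle\Gamma,Z-\zeta\rangle\\&+\frac\theta8\mathbb E\Psi_t+3\mu\,\mathbb E\big(\|S\|_+^2+\|Z\|_+^2\big)+\frac{3\mu}2\mathbb E\big(\|\zeta\|_+^2+\alpha^2\|\Xi\|_+^2\big).\end{aligned}$$

By (7), $3\mu\le1/(8\eta_1H^2)\le1/(8\eta_2H^2)$ and $3\mu/2\le1/\eta_2$. Apply Lemmas C.2 and D.1–D.3, and use $F(Q_{t+1})\le\Psi_{t+1}$. This gives

$$\Big(1-\frac\theta8\Big)\mathbb E\Psi_{t+1}\le\Big(1-\frac{3\theta}4\Big)\mathbb E\Psi_t+\alpha\beta\,\mathbb E\langle h,v_t-x^\star\rangle-\frac{\eta_1}4\mathbb E\|h\|^2+O(\theta\varepsilon).\tag{19}$$

*Step 2: the server update.* Construct a virtual run for each reporting worker. Its message is

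$$\hat h=h+\frac{1-\beta}\kappa\operatorname{av}(\bar G^0-\bar G').$$

Jointly with $v_t$, its vector $h$ has the same law as that of worker 1. Given $\mathcal G_t$, the second summand is centered and independent across workers. By Lemmas B.1 and B.2, its second moment is $O(\nu\sigma^2/\kappa^2)=O(\kappa^2s^2)$. Thus

$$\mathbb E\langle\tilde h_t,v_t-x^\star\rangle=\mathbb E\langle h,v_t-x^\star\rangle,\qquad\mathbb E\|\tilde h_t\|^2\le2\mathbb E\|h\|^2+O(\kappa^2s^2/B).$$

Let $\mathcal V_t=\frac{2\alpha^2\beta^2}{\eta_1}\mathbb E\|v_t-x^\star\|^2$. Since $\eta_1\kappa^2s^2/B\le\theta\varepsilon$,

$$\mathcal V_{t+1}-\mathcal V_t\le-\alpha\beta\,\mathbb E\langle h,v_t-x^\star\rangle+\frac{\eta_1}4\mathbb E\|h\|^2+O(\theta\varepsilon).\tag{20}$$

*Step 3: summation.* Add (19) and (20) and sum over $t$:

$$\frac{5\theta}8\sum_{t=1}^{R_0}\mathbb E\Psi_t\le\mathbb E\Psi_0+\mathcal V_0+O(\theta R_0\varepsilon).$$

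By Lemma C.2,

$$\mathbb E\Psi_0=\mathbb EF(y_\circ)+\frac\mu2\mathbb E\|w-a\mathbf m\|_+^2=O(\kappa^2\varepsilon)=O(\theta R_0\varepsilon).$$

By (6) and $\alpha\beta\le\theta$, we have $\mathcal V_0\le2\theta R_0\varepsilon$. Jensen's inequality now gives

$$\mathbb Ef(x_{\rm out})-f(x^\star)\le\frac1{R_0}\sum_{t=1}^{R_0}\mathbb E\Psi_t=O(\varepsilon).$$

The choice of $T$ gives $\nu/(mR_0)\le30H/n$. Substituting the enlarged value of $\sigma$ into $\varepsilon$ yields the stated rate.

*Step 4: resources.* Let $K=5mT$. Steps 1 and 2 of Algorithm 3 use $4mTR_0$ samples and fit in $R_0$ rounds. Step 3 uses at most $3J\le R_0$ idle runs, each with $(m+2)T\le K$ samples. Algorithm 2 uses $(3m+2)T\le K$ samples. The reports that end one round and begin the next are sent in the same exchange. In total there are $3R_0$ rounds, and $3R_0K\le n$. Every sample is used for exactly one gradient. ∎

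**Proof of Corollary 2.3.** We use the following theorem of Zhai [18]. Let $\xi_1,\dots,\xi_b\in\mathbb R^d$ be i.i.d. and centered, with $\|\xi_i\|\le\lambda$ almost surely. Then $b^{-1/2}\sum_i\xi_i$ is within Wasserstein-2 distance $5\sqrt d\,\lambda(1+\log b)/\sqrt b$ of the centered Gaussian with the same covariance.

Let $\xi=\nabla f(x^\star;z)$, and let $\xi'$ be $\xi\,\mathbf 1\{\|\xi\|\le2\kappa^2\sigma\}$ minus its mean. Then $\|\xi'\|\le4\kappa^2\sigma$. The remainder $\xi-\xi'$ is centered, and by the fourth-moment bound its root mean square is at most $\sigma/(2\kappa^2)$.

Take $b=d\kappa^8\ell^2$. For large $C_0$, Zhai's bound for $\xi'$ is at most $\sigma/(2\kappa^2)$. Hence $b^{-1/2}\sum_i\xi_i$ is within Wasserstein-2 distance $\sigma/\kappa^2$ of a centered Gaussian.

Treat each minibatch of $b$ samples as one sample. Its loss is convex and $L$-smooth, its variance parameter is $\sigma/\sqrt b$, and it satisfies (2) with $\varrho=\kappa^{-2}$. Apply Theorem 2.2 with the same $\ell$ and with $\lfloor n/b\rfloor\ge15\kappa^{16}$ minibatches per worker. The error is

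$$O\Big(\frac{\sigma D\sqrt{\log n}}{g\sqrt n}+\frac{\kappa^5b\,LD^2\log n}{g\,n}\Big),$$

and $\kappa^5b/g=\tilde O(g^{25}d)$. ∎
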